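\documentclass[journal,11pt,draftclsnofoot,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,algorithmic,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}
\newcommand{\E}{\mathrm{E}}

\title{The Exact Regret Exponent for Learning\\ the Best-First Tutor}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the eTutor model of Tekin and van der Schaar, a tutor shows a student some of $Q$ materials at cost $c$ each, receives one of $A$ feedbacks after each, and observes a single final exam score in $[0,1]$. It competes with a greedy benchmark whose order of materials does not depend on the feedback and whose decisions have gap $\Delta$. For fixed $A$ and $\Delta$, the stated average regret over $n$ students is $O(Q^2\log n/n)$. We determine what is attainable. Fix $A\ge2$ and $\lambda=c+\Delta<1$, with $\lambda<1/2$ if $A=2$. ($i$) For $Q$ between a constant times $\log n$ and a small power of $n$, the minimax average regret is $\Theta(n^{-1/(1+s)})$, where $s$ solves
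\[
(A-1)\max_{1\le k<1/\lambda}\ \sum_{i=0}^{k-1}\Big(\frac{1-k\lambda}{1-i\lambda}\Big)^{s}=1 .
\]
Thus no algorithm meets the stated bound under these assumptions. ($ii$) The hardest benchmarks are built from the rule that gives the exam after $k$ correct answers in a row. ($iii$) If only the last feedback matters, $\lambda\le 1/32$, $Q\ge4$ and $n$ exceeds a fixed power of $Q/(c\Delta)$, the minimax average regret is $\Theta\big(Q\min\{Q,\lambda^{-1}\log n\}\log n/(\Delta^2n)\big)$. In this case one factor of $Q$ can be removed, at the unavoidable price of a second logarithm.
\end{abstract}

\begin{IEEEkeywords}
Online learning, intelligent tutoring systems, greedy benchmark, stopping rules, minimax regret.
\end{IEEEkeywords}

\section{Introduction}

An automated tutor must decide what to show a student next and when to give the final exam. There are too many teaching strategies to try them all. Tekin and van der Schaar \cite{etutor} therefore proposed to compete with the \emph{best-first} (BF) benchmark, which looks one material ahead. They assume that the best next material does not depend on the student's feedback, and that the decisions of the benchmark have a gap $\Delta$. Their Theorem 1 states that their algorithm, eTutor, then has average regret of order $AQ^2\log n/(\Delta^2n)$ per context.

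We ask how small the regret of any tutor can be under these assumptions. Two effects work against each other. The assumptions fix the \emph{order} of the materials, but the decision to \emph{stop} may depend on the whole feedback sequence, so there can be exponentially many decisions to learn. On the other hand, the benchmark continues only when the expected score rises by at least $\lambda=c+\Delta$. Since scores are bounded, few students go far. The regret is determined by how thinly the students can be spread over feedback sequences while their scores keep rising.

We solve this extremal problem. For fixed $A,c,\Delta$ (apart from one degenerate case), and for $Q$ between a constant times $\log n$ and a small power of $n$, this gives the minimax regret up to constant factors (Theorem \ref{thm:main}). It is a power of $n$ with an explicit exponent. For instance, with the three feedback values suggested in \cite{etutor} and $\lambda=0.1$, the average regret decays like $n^{-0.103}$. The lower bound holds even if the scores are noiseless and the tutor knows the order and the feedback distribution. Hence Theorem 1 of \cite{etutor} needs a further hypothesis. Its proof uses averages over all students with the same last feedback as estimates for individual feedback sequences.

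The natural repair is to assume that only the last feedback matters. For this case we also find the minimax regret, for a fixed alphabet, small $\lambda$ and polynomially large $n$ (Theorem \ref{thm:markov}). The factor $Q^2$ is then necessary exactly when $\log n=\Omega(\lambda Q)$. For smaller $n$, the cumulative regret is of order $Q\log^2n/(\lambda\Delta^2)$.

\subsection{Related Work}

Table \ref{table:rel} compares our results with other work on greedy benchmarks. The closest successor of \cite{etutor} is \cite{emab}. It assumes a known Markov state, reveals the terminal rewards of all steps, and proves logarithmic upper bounds that grow with the number of states. Lin, Li and Chen \cite{lin} prove matching logarithmic bounds against a greedy sequence of fixed length, with semi-bandit feedback. The $Q^2\log n$ regime of Theorem \ref{thm:markov} is the analogue of their result; the new feature is the $\log^2n$ regime. Tajdini, Jain and Jamieson \cite{tajdini} prove gap-free lower bounds against robust greedy submodular maximization. In their instances, a greedy choice can be checked either by costly short trials or by long trials with a weak signal, and we use this idea in Theorem \ref{thm:markov}. Neither \cite{lin} nor \cite{tajdini} has feedback-dependent stopping.

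Gap-dependent bounds for tabular reinforcement learning \cite{sj} scale with the number of states, which here is exponential in $Q$. The lower bound of \cite{zhuo} relies on hidden trajectories, whereas our tutor sees all feedback. Exponents that balance branching against discounting are known in optimistic planning \cite{olop,opmdp}. Our model has no discount factor, and treating $1-\lambda$ as one gives the wrong exponent (Section \ref{sec:ill}).

The geometric tail of the length of a course is a standard drift estimate \cite{hajek}. Cutting a tree where the probability falls below a threshold is familiar from Tunstall codes \cite{tunstall}. Stopping after several consecutive correct answers is a common mastery rule \cite{kelly}. Our main tool is a sharp inequality (Lemma \ref{lem:pot}) showing that this rule is extremal.

\begin{table}[h]
\centering
\begin{tabular}{|l|c|c|c|}
\hline
Work & Stopping depends on & Cumulative regret & Lower bound\\ \hline
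\cite{etutor} & history & $\log n$ (stated) & No\\ \hline
\cite{emab} & known state & $\log n$ & No\\ \hline
\cite{lin} & (fixed length) & $\log n$ & Yes\\ \hline
\cite{tajdini} & (fixed length) & $n^{1/2}$ to $n^{2/3}$, no gap & Yes\\ \hline
Theorem \ref{thm:main} & history & $n^{s/(1+s)}$ & Matching\\ \hline
Theorem \ref{thm:markov} & last feedback & $\log^2n$ for large $Q$ & Matching\\ \hline
\end{tabular}
\caption{Dependence on $n$ of the regret against greedy benchmarks.}
\label{table:rel}
\end{table}

\section{Formalism, Algorithm and Analysis}

We first recall the model and the benchmark. We then give an algorithm and prove matching bounds.

\subsection{Problem Definition}

The model of \cite{etutor} imposes no relation between different student contexts, so we consider a single context. There are $Q$ materials and $A\ge2$ feedback values. A \emph{history} $h$ is a sequence of distinct materials, each followed by a feedback of positive probability. Its \emph{level} $|h|$ is the number of materials in it. Histories form a tree whose root is the empty history.

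An \emph{instance} specifies a feedback distribution for each history $h$ and unused material $q$. It also specifies, for each nonempty $h$, a distribution of the exam score on $[0,1]$, with mean $r(h)$. We write $y(h,q)$ for the expected score if $q$ is shown at $h$ and the exam follows immediately.

Students $1,\dots,n$ arrive one at a time and respond independently. The tutor adaptively shows each of them at least one material, gives the exam, and observes the score. Its reward is the score minus $c>0$ times the number of materials shown. The tutor may randomize, and it knows $n,Q,A,c$ and the gap $\Delta$ defined below.

\subsection{The Benchmark Tutor}

At a history $h$, assign the value $y(h,q)-c$ to each unused material $q$ and, if $h$ is nonempty, the value $r(h)$ to the exam. BF takes the action of largest value. Let $P(h)$ be the probability that a student taught by BF passes through $h$. We call $h$ \emph{reached} if $P(h)>0$, and \emph{active} if it is reached and BF shows a material there. For reached $h$, $P(h)$ is a product of feedback probabilities, so under any tutor a student passes through $h$ with probability at most $P(h)$.

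\begin{assumption}\label{ass:order}
BF always shows a prefix of one sequence $q_1^*,\dots,q_L^*$. For $t<L$, the material $q^*_{t+1}$ maximizes $y(h,\cdot)$ at every history with materials $q_1^*,\dots,q_t^*$.
\end{assumption}

\begin{assumption}\label{ass:gap}
At every reached history, the value of the action of BF exceeds that of every other action by at least $\Delta>0$.
\end{assumption}

These are the order and gap hypotheses of \cite{etutor}.\footnote{In \cite{etutor} the sets of maximizers are required to coincide. This holds in all our hard instances, where the maximizer is unique. The gap is written there without subtracting $c$, and for all feedback sequences. The instances of Theorem \ref{thm:main}($i$) have gap at least $\Delta$ in that sense too. A second expression for the gap in \cite{etutor}, the square of the least mean score, appears to be a misprint and is not used.}
The \emph{average regret} $R(n)$ is the expected reward of BF minus the expected average reward of the tutor. Let $R^*(n)$ be its infimum over tutors of the supremum over instances satisfying both assumptions.

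Put $\lambda=c+\Delta$ and assume $\lambda<1$. If $A=2$, assume $\lambda<1/2$. Define $s$ and $\alpha$ by
\begin{equation}\label{eq:s}
(A-1)\max_{1\le k<1/\lambda}\ \sum_{i=0}^{k-1}\Big(\frac{1-k\lambda}{1-i\lambda}\Big)^{s}=1,
\qquad \alpha=\frac{s}{1+s},
\end{equation}
where $k$ ranges over integers. The left side of the first equation is continuous in $s$, exceeds $1$ at $s=0$, and decreases strictly to $0$. So there is a unique solution $s>0$, and $0<\alpha<1$. The following example shows where (\ref{eq:s}) comes from.

\begin{example}[$k$ correct answers in a row]\label{ex:streak}
Let $k$ attain the maximum in (\ref{eq:s}), and put
\[
\pi_j=\Big(\frac{1-k\lambda}{1-(k-j)\lambda}\Big)^{1+s}\in(0,1),\qquad j=1,\dots,k .
\]
Since $(1+s)\alpha=s$, equation (\ref{eq:s}) gives
\begin{equation}\label{eq:pi}
(A-1)\sum_{j=1}^k\pi_j^\alpha=1,\qquad
(A-1)\sum_{j=1}^k\pi_j\big(1-(k-j)\lambda\big)=1-k\lambda .
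\end{equation}
For $0\le i\le k$ let
\[
x_i=1-(A-1)\sum_{j=1}^i\pi_j,\qquad r_i=\frac{\lambda(x_0+\dots+x_{i-1})}{x_i}.
\]
The $x_i$ are positive because $\pi_j<\pi_j^\alpha$. We have $\sum_{i<k}x_i=k-(A-1)\sum_j(k-j)\pi_j$, so the second identity in (\ref{eq:pi}) says that $r_k=1$. Hence $0=r_0<r_1<\dots<r_k=1$.

Call one feedback value \emph{correct} and the others \emph{wrong}. The \emph{streak} of a student is the number of correct answers since her last wrong answer, or since the start. At streak $i$ her score is $r_i$. If $i<k$, her next answer is correct with probability $x_{i+1}/x_i$, and takes each wrong value with probability $\pi_{i+1}/x_i$. Her expected next score is therefore
\[
(x_{i+1}/x_i)\,r_{i+1}=r_i+\lambda .
\]
So BF continues, with gap exactly $\Delta$, until the streak is $k$. Define a \emph{round} to be $j-1$ correct answers followed by a specified wrong answer, where $1\le j\le k$. From streak $0$, this round has probability $\pi_j$.
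\end{example}

\subsection{A History-Indexed Tutor}

Our algorithm is given in Fig. \ref{fig:alg}. It keeps a sequence $\sigma$ of accepted materials and teaches along it. Its \emph{stopping test} uses the forced exploration of eTutor, but each history has its own samples and its own clock. Histories of level $|\sigma|$ form the \emph{frontier}. There, a small fraction of the students are used as \emph{probes} to find the next material. The parameters are
\[
D=3/\Delta^2,\qquad \Lambda=\ln(4Q^3n^3),\qquad M=\lceil 8Q^2\Lambda/\Delta^2\rceil,\qquad \eta=M^{-1/\alpha}.
\]

After a probe at $h$, the \emph{order test} examines two \emph{groups}: all probes made at $h$, and all probes made at level $|h|$. For a group of $j$ probes, let $Z(q)$ be the total score of those that were shown $q$. If, in one of the groups, some unused $q$ satisfies $Z(q)-Z(q')\ge\sqrt{2j\Lambda}$ for all other unused $q'$, then one such $q$ is appended to $\sigma$.

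\begin{figure}[h]
\fbox{\begin{minipage}{0.95\columnwidth}
Initially $\sigma$ and all lists $X_h,Y_h$ are empty. For a student at history $h$:
\begin{algorithmic}[1]
\IF{$|h|=Q$}
\STATE Give the exam.
\ELSIF{$|h|=|\sigma|$}
\STATE If fewer than $M$ probes were made at $h$, then with probability $\eta$ probe: show a uniformly random unused material, give the exam, and run the order test.
\STATE If there is no probe, give the exam (after an arbitrary material if $h$ is empty).
\ELSIF{$h$ is empty}
\STATE Show $\sigma_1$ and proceed.
\ELSE
\STATE (Stopping test.) Let this be the $j$th call of the test at $h$.
\IF{$|X_h|<D\ln(j+1)$}
\STATE Give the exam and add the score to $X_h$.
\ELSIF{$|Y_h|<D\ln(j+1)$}
\STATE Show $\sigma_{|h|+1}$, give the exam, and add the score to $Y_h$.
\ELSE
\STATE Compare: if $\mathrm{mean}(Y_h)-c>\mathrm{mean}(X_h)$, show $\sigma_{|h|+1}$ and proceed; otherwise give the exam.
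\ENDIF
\ENDIF
\end{algorithmic}
\end{minipage}}
\caption{Pseudocode for the history-indexed tutor.}
\label{fig:alg}
\end{figure}

\subsection{Matching Regret Bounds}

Let $u(h)=1-r(h)$ be the room left for improvement. If $h$ is nonempty and active, and its reached children $h_a$ have conditional probabilities $p_a$, then Assumption \ref{ass:gap} gives
\begin{equation}\label{eq:drift}
\sum_a p_a\,u(h_a)\le u(h)-\lambda .
\end{equation}
The next two lemmas show that no tree obeying (\ref{eq:drift}) spreads the students more thinly than Example \ref{ex:streak}, up to a constant factor.

\begin{lemma}\label{lem:pot}
There is a function $\phi:[0,1]\to[0,1]$ with $\phi(u)\ge(u-\lambda)^\alpha$ for $u\ge\lambda$ and with the following property. If $(p_a)$ is a probability vector with at most $A$ entries, and $u,u_a\in[0,1]$ satisfy $\sum_ap_au_a\le u-\lambda$, then
\[
\sum_a p_a^\alpha\,\phi(u_a)\le\phi(u).
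\]
\end{lemma}

\begin{IEEEproof}
For integers $k\ge0$, put $b_k=(1-k\lambda)^{-s}$ when $k\lambda<1$, and $B_k=(A-1)\sum_{i<k}b_i$ when $k\lambda\le1$. By (\ref{eq:s}), $B_k\le b_k$ whenever $k\lambda<1$. Define
\[
\phi(u)=\max_{0\le k\le u/\lambda}B_k^{1-\alpha}(u-k\lambda)^\alpha .
\]
The term $k=1$ gives the lower bound on $\phi$. A term with $k\lambda=1$ is zero. Since $s(1-\alpha)=\alpha$, a term with $k\lambda<1$ is at most
\[
b_k^{1-\alpha}(u-k\lambda)^\alpha=\Big(\frac{u-k\lambda}{1-k\lambda}\Big)^\alpha ,
\]
and this is nonincreasing in $k$ because $u\le1$. Hence, if the maximum defining $\phi(u)$ is attained at $k'$, then
\begin{equation}\label{eq:down}
\phi(u)\le b_k^{1-\alpha}(u-k\lambda)^\alpha\qquad\text{for all }k\le k'\text{ with }k\lambda<1 .
\end{equation}
Taking $k=0$ gives $\phi\le1$.

Let $k_a$ attain the maximum for $u_a$. Let $k$ be the \emph{smallest} of the $k_a$, say $k=k_{a_0}$. The numbers $z_a=p_a(u_a-k\lambda)$ are nonnegative, and $\sum_az_a\le u-(k+1)\lambda$. In particular $k+1\le u/\lambda$ and $k\lambda<1$. Apply (\ref{eq:down}) to each $a\ne a_0$, and then H\"older's inequality:
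\begin{align*}
\sum_ap_a^\alpha\phi(u_a)
&\le B_k^{1-\alpha}z_{a_0}^\alpha+\sum_{a\ne a_0}b_k^{1-\alpha}z_a^\alpha
\le\big(B_k+(A-1)b_k\big)^{1-\alpha}\Big(\sum_az_a\Big)^\alpha\\
&\le B_{k+1}^{1-\alpha}\big(u-(k+1)\lambda\big)^\alpha\le\phi(u).
\end{align*}
\end{IEEEproof}

\begin{lemma}\label{lem:count}
There is a constant $K=K(A,\lambda)$ such that, under Assumption \ref{ass:gap}, for all $Q$ and all $x>0$,
\[
\sum_{h\text{ reached}}\ln\big(1+xP(h)\big)\le Kx^\alpha .
\]
\end{lemma}

\begin{IEEEproof}
For nonempty reached $h$, put $F(h)=P(h)^\alpha\phi(u(h))\le1$. By (\ref{eq:drift}) and Lemma \ref{lem:pot}, $F(h)$ is at least the sum of $F$ over the reached children of $h$. There are at most $A$ reached histories of level $1$. So $F$ sums to at most $A$ over any antichain, that is, any set in which no history extends another.

For nonempty active $h$, put $\omega(h)=P(h)(u(h)-\lambda)\in[0,1]$. Then $F(h)\ge\omega(h)^\alpha$. Let $\gamma=1-\lambda$. If $h'$ is an active child of $h$, then $u(h')\ge\lambda$, and (\ref{eq:drift}) gives $P(h')u(h')\le\omega(h)$. Therefore
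\begin{equation}\label{eq:omega}
P(h')\le\omega(h)/\lambda,\qquad \omega(h')\le\gamma P(h')u(h')\le\gamma\,\omega(h).
\end{equation}
By the second inequality, for each $j\ge0$ the histories with $\gamma^{j+1}<\omega(h)\le\gamma^j$ form an antichain. There are thus at most $A\gamma^{-(j+1)\alpha}$ of them.

By the first inequality, a reached history of level at least $3$ has probability at most $\omega(g)/\lambda$, where $g$ is its grandparent. Each $g$ has at most $A^2$ reached grandchildren. With $z_j=x\gamma^j/\lambda$, the sum in the lemma is therefore at most
\[
(1+A+A^2)\ln(1+x)+A^3\Big(\frac{x}{\gamma\lambda}\Big)^\alpha\sum_{j\ge0}z_j^{-\alpha}\ln(1+z_j).
\]
We have $\ln(1+x)\le x^\alpha/\alpha$ and $z^{-\alpha}\ln(1+z)\le\min\{z^{1-\alpha},(2/\alpha)z^{-\alpha/2}\}$. Splitting the last sum at $z_j=1$ bounds it by two geometric series, uniformly in $x$.
\end{IEEEproof}

\begin{theorem}\label{thm:main}
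Fix $A\ge2$ and $c,\Delta>0$ with $\lambda=c+\Delta<1$, and with $\lambda<1/2$ if $A=2$. Let $s,\alpha$ be given by (\ref{eq:s}). There are positive constants $K_0,K_1,K_2$, depending only on $A,c,\Delta$, such that for all $n\ge2$:\\
($i$) If $Q\ge K_0\ln n$, then $R^*(n)\ge K_1n^{-1/(1+s)}$. This holds even for noiseless scores, a known order and a known feedback distribution.\\
($ii$) If $Q\le n^{\alpha^2/10}$, then the tutor of Fig. \ref{fig:alg} has $R(n)\le K_2n^{-1/(1+s)}$ on every instance satisfying Assumptions \ref{ass:order} and \ref{ass:gap}.
\end{theorem}

\begin{IEEEproof}[Proof of ($i$)]
Number the materials, and call the order $1,2,\dots,Q$ the \emph{script}. Once a student leaves the script, her score is $0$ and her feedback is constant. On the script she behaves as in Example \ref{ex:streak}, until her streak is $k$ or she arrives at a \emph{cut}. A cut is a concatenation of rounds that has probability at most $1/(2n)$, while all its shorter initial concatenations of rounds have larger probability.

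Each cut $h$ carries a hidden bit $\theta_h$. Let $\xi=\min\{c,1-\lambda\}$. Starting at a history with streak $k$, or at a cut with $\theta_h=0$, the successive scores on the script are $1,\xi,1,\xi,\dots$. Starting at a cut with $\theta_h=1$, they are $\xi,1,\xi,1,\dots$. In both cases all later feedback is constant. All scores are deterministic.

A cut has level at most $k\big(1+\ln(2n)/\ln(1/\max_j\pi_j)\big)$. Choose $K_0$ so that this is at most $Q-1$. By (\ref{eq:pi}), the weights $\pi_j^\alpha$ form a probability distribution on rounds. Every infinite sequence of rounds passes through exactly one cut, so $\sum_{h\text{ cut}}P(h)^\alpha=1$. With $\pi_{\min}=\min_j\pi_j$, each cut has $P(h)>\pi_{\min}/(2n)$. Hence
\begin{equation}\label{eq:cutmass}
\sum_{h\text{ cut}}P(h)\ge\Big(\frac{\pi_{\min}}{2n}\Big)^{1-\alpha}.
\end{equation}

We check the assumptions. On the script, the next scripted material has $y>0$ and all others have $y=0$, which gives Assumption \ref{ass:order}. Before the scores begin to alternate, the scripted material has $y\ge r+\lambda$, because a cut only raises a score above its value $0$ in Example \ref{ex:streak}. (At the root, read $r=0$.) In the alternating part, at score $\xi$ we have $y-c-r=1-c-\xi\ge\Delta$, and at score $1$ every material has $y-c\le0$. This gives Assumption \ref{ass:gap}. BF follows the script until the score is $1$.

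Next, BF is optimal, and a first departure from it loses at least $\delta=\min\{c,\Delta\}$ in expectation. This follows by backward induction over the reached histories. Where BF stops, it earns $1$, and any continuation earns at most $1-c$. At an active history it earns at least $r+\Delta$, while the exam earns $r$ and leaving the script earns at most $0$. So the regret on each student is at least $\delta$ times the probability that her treatment departs from BF.

Draw the bits independently and uniformly. Draw in advance the tutor's randomness and each student's feedback along the script; these are independent of the bits. Consider the event that the feedback of student $i$ passes through the cut $h$ and that of no earlier student does. It has probability $P(h)(1-P(h))^{i-1}\ge P(h)/2$. On this event, the treatment of student $i$, up to and including any action at $h$, does not depend on $\theta_h$. BF stops at $h$ for one value of $\theta_h$ and continues for the other. So the tutor departs from BF with conditional probability at least $1/2$. For fixed $i$ these events are disjoint. By (\ref{eq:cutmass}), the mean of $R(n)$ over the bits is at least $(\delta/4)(\pi_{\min}/(2n))^{1-\alpha}$. Finally, $1-\alpha=1/(1+s)$.
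\end{IEEEproof}

\begin{IEEEproof}[Proof of ($ii$)]
We show that $nR(n)=O(n^\alpha)$, with constants depending only on $A,c,\Delta$.

\emph{The order tests.} A probe at $h$ changes $Z(q)-Z(q')$ by an amount in $[-1,1]$ with conditional mean $(y(h,q)-y(h,q'))/(Q-|h|)$. Let $G$ be the following event: for every group, every $j$ and every pair $q,q'$, the value of $Z(q)-Z(q')$ after $j$ probes differs from the sum of these conditional means by less than $\sqrt{2j\Lambda}$. Index the probed histories in the order of their first probe. There are then at most $Q+n\le2Qn$ groups, and the Azuma--Hoeffding inequality gives
\[
\Pr(G^c)\le 2Qn\cdot n\cdot Q^2\cdot2e^{-\Lambda}=1/n .
\]
The event $G^c$ contributes at most $Q+1$ to $nR(n)$.

On $G$, suppose that $\sigma=(q_1^*,\dots,q_t^*)$ with $t<L$. By Assumption \ref{ass:order}, $Z(q)-Z(q^*_{t+1})<\sqrt{2j\Lambda}$ in each group, so only $q^*_{t+1}$ can be appended. By induction, $\sigma$ agrees with $q^*$ wherever both are defined. Moreover, if $j'$ of the $j$ probes in a group were made at active histories, then $Z(q^*_{t+1})-Z(q')>\Delta j'/Q-\sqrt{2j\Lambda}$ for all other $q'$. Thus, on $G$,
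\begin{equation}\label{eq:accept}
\text{a material is appended as soon as a nonempty group has } j'\ge\sqrt{Mj}.
\end{equation}

On $G$, each student is treated exactly as by BF until one of the following happens at a reached history:
\begin{itemize}
\item[(a)] she is used to fill a list;
\item[(b)] a comparison disagrees with BF;
\item[(c)] she is probed;
\item[(d)] she arrives at an active frontier history and is not probed.
\end{itemize}
Couple her with a student taught by BF up to that moment. The loss is at most $1$ plus $c$ times the number of further materials she is shown. In cases (a), (c) and (d) it is at most $2$. Below we use $\min\{1,z\}\le2\ln(1+z)$.

\emph{Case (a).} Let $N_h$ be the number of calls of the stopping test at a reached $h$, so that $\E N_h\le nP(h)$. At most $2\lceil D\ln(1+N_h)\rceil\le4D\ln(1+N_h)$ of these calls fill a list. By Jensen's inequality and Lemma \ref{lem:count}, their expected number over all reached $h$ is at most $4DKn^\alpha$.

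\emph{Case (b).} We first claim that the student of the $j$th call at $h$ is shown at most $j+1$ further materials. The first call at any history ends in the exam, so each student makes at most one first call. A call below $h$ is made only by a student who has made a call at $h$. Hence at most $j-1$ histories strictly below $h$ have been called before. Our student gets at most one material at each of these, one at $h$, and one at the frontier. This proves the claim, and her loss is at most $j+2$.

Now condition on the past at the first call at a reached $h$. If $h$ is active, suppose that $\sigma_{|h|+1}=q^*_{|h|+1}$, as is the case on $G$. The two lists are filled with independent samples, their lengths at the $j$th call depend only on $j$, and the correct decision has margin at least $\Delta$. By Hoeffding's inequality, the $j$th call occurs and is a wrong comparison with probability at most $e^{-\Delta^2D\ln(j+1)}=(j+1)^{-3}$. A first call occurs with probability at most $\min\{1,nP(h)\}$. So both the expected number of these errors on $G$ and the expected loss from them are at most
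\[
\sum_{h\text{ reached}}\min\{1,nP(h)\}\sum_{j\ge1}\frac{j+2}{(j+1)^3}=O(n^\alpha).
\]

\emph{Case (c).} By Lemma \ref{lem:count} and $M\eta^\alpha=1$, the expected number of probes at reached histories is at most
\[
\sum_{h\text{ reached}}\min\{M,\eta nP(h)\}\le2MK(\eta n/M)^\alpha\le2Kn^\alpha .
\]
On $G$, a student probed at an unreached history has suffered an error of type (b). So the total number $J$ of probes satisfies $\E[J\mathbf 1_G]=O(n^\alpha)$.

\emph{Case (d).} For the group of a single active history we have $j'=j$. By (\ref{eq:accept}), the frontier then advances no later than the $M$th probe there. So on $G$, every arrival at an active frontier history finds fewer than $M$ earlier probes at it.

Let $J'$ be the total number of probes at active histories. Applying (\ref{eq:accept}) to the group of each level gives $J'\le Q(1+\sqrt{MJ})$ on $G$. By Jensen's inequality and $J'\le n$, we get $\E J'=O(Q\sqrt M\,n^{\alpha/2})$. Each arrival that finds fewer than $M$ earlier probes is probed with probability $\eta$. The expected number of such arrivals at active frontier histories is therefore
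\[
\E J'/\eta=O\big(QM^{1/2+1/\alpha}n^{\alpha/2}\big).
\]
Since $M=O(Q^2\ln n)$ and $Q^{2+2/\alpha}\le Q^{4/\alpha}\le n^{2\alpha/5}$, this is $O(n^\alpha)$. Adding the four cases completes the proof.
\end{IEEEproof}

To compare with \cite{etutor}, take $Q=\lceil K_0\ln n\rceil$. Theorem 1($iii$) of \cite{etutor}, with $\epsilon=1/n$, would give $R(n)=O(\ln^3n/n)$. Part ($i$) rules this out for every tutor. More generally, a bound of the form $f(Q)\ln n/n$ that holds for all $n$ must have $f(Q)=e^{\Omega(Q)}$.

\subsection{Regret Bounds When Only the Last Feedback Matters}

The sample means of eTutor estimate the quantities that BF compares if the following holds.

\begin{assumption}\label{ass:last}
On reached histories, $r(h)$ and $y(h,\cdot)$ depend only on the level and the last feedback.
\end{assumption}

\begin{theorem}\label{thm:markov}
Let $A\ge2$, $Q\ge4$, $\lambda=c+\Delta\le1/32$ and $n\ge(Q/(c\Delta))^{20}$. Over the instances satisfying Assumptions \ref{ass:order}--\ref{ass:last}, the minimax average regret is
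\[
\Theta\Big(\min\Big\{Q,\frac{\ln n}{\lambda}\Big\}\cdot\frac{Q\ln n}{\Delta^2n}\Big),
\]
with constants depending only on $A$. The lower bound holds even if the feedback is a known Markov chain and all mean scores depend only on the level, the last material and the last feedback.
\end{theorem}

\begin{IEEEproof}
\emph{Upper bound.} A \emph{cell} is a level below $Q$ together with a last feedback; the root is a cell of its own. Let $m=\lceil2\Delta^{-2}\ln(2AQ(Q+1)n)\rceil$. At each cell, use the first arrivals to try every available action $m$ times, where a tried material is followed by the exam. Then commit to the action of largest estimated value.

As long as all commitments agree with BF, all decisions are made at reached histories. By Assumption \ref{ass:last}, the samples then have the right conditional means. By the Azuma--Hoeffding inequality with accuracy $\Delta/2$, a wrong commitment is ever made with probability at most $2AQ(Q+1)e^{-m\Delta^2/2}\le1/n$. This contributes at most $Q+1$ to $nR(n)$. Otherwise only the trials cause a loss, of at most $2$ each.

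By (\ref{eq:drift}) and $u-\lambda\le(1-\lambda)u$, the sum of $P(h)u(h)$ over the active histories of level $t\ge1$ is at most $(1-\lambda)^{t-1}$. These histories have $u(h)\ge\lambda$, so BF goes beyond level $t$ with probability at most $(1-\lambda)^{t-1}/\lambda$. Hence it arrives at level $H'=2+\lceil\lambda^{-1}\ln(n/\lambda)\rceil$ with probability at most $1/n$. The expected number of trials at reached histories is thus at most $A(Q+1)m\min\{Q,H'\}+1$. Since $n\ge Q/\lambda$, this gives the upper bound.

\emph{The instances for the lower bound.} Put
\[
p=6\lambda,\qquad g=c\Delta^2,\qquad H=\min\Big\{\lfloor Q/2\rfloor,\ 2+\Big\lfloor\frac{\ln n}{48\lambda}\Big\rfloor\Big\}.
\]
The feedback is binary and does not depend on the materials. Set $a_0=0$. If $a_{t-1}=1$, then $a_t=0$. If $a_{t-1}=0$, then $a_t=1$ with probability $p$ for $t<H$, and with probability $1$ for $t\ge H$.

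Scores are Bernoulli. Write $(t,q,a)$ for the level, the last material and the last feedback. For $t<H$, the mean score is
\[
\tfrac14+2\Delta e_{t,q}\ \text{ at }(t,q,0),\qquad \tfrac34+ge_{t,q}\ \text{ at }(t,q,1).
\]
It is $1/4$ at $(H,H,0)$, $3/4$ at $(H,H,1)$, and $0$ in all other cases. In the \emph{base} instance, $e_{t,t}=0$ and $e_{t,q}=-1$ for $q\ne t$. For $t<H<q$, the \emph{alternative} $(t,q)$ changes only $e_{t,q}$, to $+1$.

For a slot $t<H$, we have $y=\frac14+\frac p2+e_{t,q}(pg+2(1-p)\Delta)$ after feedback $0$, and $y=\frac14+2\Delta e_{t,q}$ after feedback $1$. In both cases the material with the largest $e_{t,q}$ is best, by at least $\Delta$. In slot $H$, material $H$ is best by at least $1/4$. Along this order, continuing after feedback $0$ at a level below $H$ beats the exam by at least $p/2-c-2\Delta\ge\Delta$. After feedback $1$, the exam wins by at least $1/2-2\Delta$. So the three assumptions hold, and BF stops at the first feedback $1$. For $t<H$, this happens at level $t$ with probability
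\[
\mu_t=p(1-p)^{t-1}\ge pe^{-2p(H-2)}\ge pn^{-1/4}.
\]

\emph{Losses.} Let $V(t,a)=3/4$ if $a=1$ or $t\ge H$. Otherwise let $V(t,0)$ be $3/4$ minus $c$ times the expected wait for the next feedback $1$, so that $V(t,0)\ge3/4-c/p\ge7/12$. The process $V(t,a_t)-ct$ has zero drift when $a_t=0$ and $t<H$, and drift at most $-c$ otherwise. For any treatment that ends at a history $h_T$ of level $T$, optional stopping gives
\begin{equation}\label{eq:loss}
V(0,0)-\E[\text{reward}]\ge\E\big[V(T,a_T)-r(h_T)\big]+c\Pr(\text{a material follows a feedback }1).
\end{equation}
BF earns $V(0,0)$ in the base instance, and $V(0,0)+g\mu_t$ in the alternative $(t,q)$. The difference $V-r$ is nonnegative everywhere, except that it equals $-g$ at $(t,q,1)$ in the alternative $(t,q)$.

Let $R_0$ and $R_{t,q}$ be the average regrets in these instances. Let $N^a_{t,q}$ be the expected number of exams at $(t,q,a)$ in the base instance. By (\ref{eq:loss}),
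\[
nR_0\ge\sum_{t<H<q}\rho_{t,q},\qquad\text{where }\rho_{t,q}=\tfrac13N^0_{t,q}+gN^1_{t,q}.
\]
Let $\mathrm{KL}_{t,q}$ be the relative entropy of the whole interaction in the base instance with respect to the alternative. For Bernoulli means $x,x'$, the relative entropy is at most $(x-x')^2/(x'(1-x'))$. The chain rule gives
\[
\mathrm{KL}_{t,q}\le86\Delta^2N^0_{t,q}+22g^2N^1_{t,q}\le258\Delta^2\rho_{t,q}.
\]
There are at least $(H-1)Q/2$ alternatives, and $H-1\ge\min\{Q/5,\ln n/(48\lambda)\}$. If every alternative has $\mathrm{KL}_{t,q}\ge\frac14\ln n$, then $nR_0\ge(H-1)Q\ln n/(2064\Delta^2)$, as required.

Otherwise, fix an alternative with $\mathrm{KL}_{t,q}<\frac14\ln n$. Draw the tutor's randomness in advance. Let $E_i$ be the event that the tutor would show $q$ in slot $t$ to student $i$ if her first $t-1$ feedbacks were $0$. This event is determined before she arrives.

In the base instance, on $E_i$ she arrives at $(t,q,1)$ with probability at least $\mu_t$. There she adds $g$ to (\ref{eq:loss}) if she is examined, and $c\ge g$ if she is not. Her regret is thus at least $g\mu_t\Pr_0(E_i)$.

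In the alternative, an exam at $(t,q,1)$ with no earlier feedback $1$ has probability at most $\mu_t\Pr_{t,q}(E_i)$. For such an exam after an earlier feedback $1$, the last term of (\ref{eq:loss}) cancels the gain $g$. Her regret is thus at least $g\mu_t\Pr_{t,q}(E_i^c)$.

The Bretagnolle--Huber inequality \cite[Theorem 14.2]{book} states that $\Pr_0(E)+\Pr_{t,q}(E^c)\ge\frac12e^{-\mathrm{KL}_{t,q}}$ for every event $E$. Summing over the students,
\[
n(R_0+R_{t,q})\ge\tfrac12g\mu_tn^{3/4}\ge3c\Delta^3\sqrt n\ge\frac{3Q^2\ln n}{4\Delta^2}.
\]
The last step uses $n^{1/4}\ge Q^2/(c\Delta^5)$ and $n^{1/4}\ge\frac14\ln n$. So one of the two instances has the required regret.
\end{IEEEproof}

Thus, under Assumption \ref{ass:last} and in the range of Theorem \ref{thm:markov}, the order $Q^2\ln n/(\Delta^2n)$ of \cite{etutor} cannot be improved when $\ln n\ge\lambda Q$. For smaller $n$ it can be improved by a factor of order $\lambda Q/\ln n$, and by no more.

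\section{Illustrative Results}\label{sec:ill}

Table \ref{table:exp} lists rounded solutions of (\ref{eq:s}). The simplest case is $A=3$ and $\lambda=1/2$. There $k=s=1$, an answer is correct with probability $1/2$, and the minimax average regret in Theorem \ref{thm:main} is $\Theta(n^{-1/2})$.

\begin{table}[h]
\centering
\begin{tabular}{|c|c|c|c|}
\hline
 & $\lambda=0.25$ & $\lambda=0.1$ & $\lambda=0.05$\\ \hline
$A=2$ & $(0.436,\ 2)$ & $(0.171,\ 3)$ & $(0.082,\ 4)$\\ \hline
$A=3$ & $(0.274,\ 2)$ & $(0.103,\ 2)$ & $(0.050,\ 3)$\\ \hline
\end{tabular}
\caption{Each entry gives the decay exponent $1/(1+s)$ and the extremal streak length $k$.}
\label{table:exp}
\end{table}

One might guess that in the worst case a fraction $1-\lambda$ of the students survives each step and splits evenly in $A$ ways. This would give $s_0=\ln A/\ln(1/(1-\lambda))$ in place of $s$. In fact $s<s_0$ always. Indeed, $(1-k\lambda)/(1-i\lambda)\le(1-\lambda)^{k-i}$, so at $s_0$ the left side of (\ref{eq:s}) is less than $(A-1)\sum_{j\ge1}A^{-j}=1$.

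The guess is right to first order as $\lambda\to0$. Fix $\beta<\ln A$ and put $\beta/\lambda$ in place of $s$. For fixed $k$, the expression in (\ref{eq:s}) tends to $(A-1)\sum_{j=1}^ke^{-j\beta}$, which exceeds $1$ when $k$ is large. Together with $s<s_0$, this gives
\[
\frac1{1+s}=(1+o(1))\,\frac{c+\Delta}{\ln A}\qquad\text{as }c+\Delta\to0 .
\]
So cheaper materials and richer feedback both make the benchmark harder to match.

\section{Conclusion}

Under the order and gap assumptions of \cite{etutor}, and in the parameter range of Theorem \ref{thm:main}, the minimax regret against the best-first tutor is an explicit power of $n$. Its exponent depends only on the size of the feedback alphabet and on the sum of the teaching cost and the gap. If only the last feedback matters, then in the range of Theorem \ref{thm:markov} the cumulative regret grows like $\log^2n$ until $n$ is exponential in $\lambda Q$, and like $\log n$ afterwards. We have not determined the leading constants, nor the rate without Assumption \ref{ass:last} when $Q<K_0\ln n$ or $Q>n^{\alpha^2/10}$.

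\end{document}
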